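# Sandwiched Rényi Divergence of Infinite Systems Need Not Be Analytic in Its Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandwiched Rényi divergence $D_\alpha(\rho\|\sigma)$ has known monotonicity and convexity properties in $\alpha$. We ask how smooth it is in $\alpha$ when the dimension is not bounded. Let $Q(\alpha)=e^{(\alpha-1)D_\alpha}$ and $\beta>1$. For density matrices we bound the $n$-th derivative of $Q$ on compact subintervals of $(0,\beta)$ by $C^{n+1}(n!)^2Q(\beta)$, with $C$ independent of the dimension. Among density matrices with $\rho\le M\sigma$, for fixed $M>1$, the supremum of $|Q^{(n)}(\alpha)|$ is $(n!)^2(\pi\alpha^2)^{-n}e^{o(n)}$. For infinite systems, unique continuation in $\alpha$ fails. On a qubit with a continuous classical register, the orders with $|\alpha-1|\ge\epsilon$ do not determine the relative entropy, even if $\rho\le(1+\epsilon)\sigma$. In particular, the integer orders used in the replica trick do not determine it. The proofs use complex interpolation, a resolvent estimate along logarithmic spirals, and an explicit average of qubits for which $Q$ has a single pole in the right half-plane.

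## I. The order of a Rényi divergence

The Rényi divergence of probability measures $\mu\ll\nu$ is
$$D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int\Big(\frac{d\mu}{d\nu}\Big)^\alpha d\nu .$$
The integral is a Mellin transform. If it is finite at $\beta\geq1$, it is holomorphic and bounded on the strip $0<\operatorname{Re}\alpha<\beta$. Its derivatives therefore grow at most like $C^nn!$, whatever the size of the alphabet, and its values on any subinterval determine it. If $d\mu/d\nu$ is bounded, its values at the integers already determine it. Analyticity carries over to Petz's quantum Rényi divergence, which equals the classical divergence of the Nussbaum–Szkoła distributions [1].

Sandwiched Rényi divergence was introduced in [2, 3]. For $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ put $X=\sigma^{-1/2}\rho\sigma^{-1/2}$. In terms of the weighted norms used by Beigi [4],
$$D_\alpha(\rho\|\sigma)=\frac{\log Q_{\rho,\sigma}(\alpha)}{\alpha-1},\qquad Q_{\rho,\sigma}(\alpha)=\|X\|_{\alpha,\sigma}^\alpha=\operatorname{tr}\big(\sigma^{\frac1{2\alpha}}X\sigma^{\frac1{2\alpha}}\big)^\alpha .$$
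We call $Q=Q_{\rho,\sigma}$ the *profile* of $(\rho,\sigma)$. It satisfies $Q(1)=\operatorname{tr}\rho$, and $Q'(1)$ is the relative entropy $D(\rho\|\sigma)$.

Beigi used the fact that these norms form a complex interpolation scale to show, for $\alpha>1$, that $D_\alpha$ is increasing and that $\frac{\alpha-1}{\alpha}D_\alpha$ is convex in $1/\alpha$. Interpolation places $X$ in a holomorphic family, but it does not make the norm of $X$ holomorphic in $\alpha$. The profile of any two given matrices is real analytic, so the issue is what survives as the dimension grows. We ask the following questions.

- **(a) Smoothness:** Are the derivatives of $Q$ bounded independently of the dimension?
- **(b) Growth:** How fast do the best such bounds grow with the number of derivatives?
- **(c) Unique continuation:** For infinite systems, do the values of $Q$ on an interval determine $Q$?
- **(d) Integer orders:** Do $D_2,D_3,\dots$ determine the relative entropy when $\rho\le M\sigma$?

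We are not aware of earlier answers. The derivative of $D_\alpha$ at $\alpha=1$ is computed in [5], and an upper bound near that point with a dimension-free second-order remainder is given in [6]. The divergence, its monotonicity and its limit at $\alpha=1$ are extended to von Neumann algebras in [7, 8]. The closest work is that of Galke, van Luijk and Wilming [9], who show that a sandwiched profile need not be a classical one, so the Mellin transform argument is unavailable. Question (d) arises in the replica trick of Lashkari [10], which computes integer orders and continues to $\alpha=1$ under an assumption of analyticity.

We answer (a) affirmatively at orders below any $\beta\geq 1$ at which $Q$ is bounded (see Theorem 5). The bound is of size $C^n(n!)^2$, which defines the Gevrey class of order 2. If each state is bounded by a fixed multiple of the other, $Q$ is even holomorphic in a fixed sector (see Theorem 4).

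For (b), we find the exact growth $(n!)^2(\pi\alpha^2)^{-n}e^{o(n)}$ under the one-sided assumption $\rho\le M\sigma$ with $M>1$ (see Theorem 7).

The answer to (c) is negative in a strong form. Take any compactly supported function that vanishes at $1$ and is Gevrey of order 2 with a small enough constant. A multiple of it is the difference between the profile of a qubit with a continuous classical register and a classical profile (see Theorem 8). A version for density operators on $\ell^2$ holds for $\alpha\ge1/2$ (see Theorem 9). A negative answer to (d) for infinite systems follows, together with a quantitative finite-dimensional form (see Theorem 10 and Corollary 11).

The upper bounds rest on the estimate of Section II, and the lower bounds and examples on the averages of Section III. Sections IV and V contain the main results.

## II. A resolvent estimate along spirals

A *pair* consists of positive semi-definite matrices $\rho,\sigma$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. It is *normalized* if both have trace one. We always restrict to $\operatorname{supp}\sigma$, so that $\sigma$ is invertible. Profiles add under direct sums, and $Q_{w\rho,w\sigma}=wQ_{\rho,\sigma}$ for $w>0$.

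Logarithms are natural, and $\mathbb H=\{\alpha:\operatorname{Re}\alpha>0\}$. Positive constants $C,c$ may change from line to line, but never depend on the dimension. The matrix inequalities of Hölder, Weyl and Rotfel'd that we use can be found in [11].

For positive definite $P$, the eigenvalues of $P^{1/\alpha}$ lie on a logarithmic spiral. If it winds slowly enough, $P^{1/\alpha}$ cannot cancel a given positive definite matrix.

**Theorem 1.** *Let $h>0$ and $e^{-h}I\le X\le e^hI$. Let $P$ be positive definite with eigenvalues $p_1\le p_2\le\cdots$. Let $\alpha\in\mathbb H$ and $\gamma=|\operatorname{Im}\alpha|/\operatorname{Re}\alpha$.*

*(i) If $\gamma h<\pi/2$, then $X+P^{1/\alpha}$ is invertible.*

*(ii) If $\gamma(h+1)\le(1-\epsilon)\pi/2$ with $0<\epsilon\le1/5$, then the $j$-th smallest singular value of $X+P^{1/\alpha}$ is at least $\frac\epsilon2\big(|p_j^{1/\alpha}|+e^{-h}\big)$.*

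**Proof:** Each eigenvalue of the normal matrix $W=P^{1/\alpha}$ has the form $w=e^{u\pm i\gamma u}$ with $u$ real. We first show that all of them satisfy
$$\cosh u+\cosh h\cos\gamma u\ge\delta(\cosh u+\cosh h),\tag{1}$$
with some $\delta>0$ in case (i) and with $\delta=\epsilon$ in case (ii). In case (i) the left side is positive, because $\cos\gamma u>0$ when $|u|\le h$ and $\cosh u>\cosh h$ otherwise. In case (ii) we have $\cos\gamma u\ge\sin(\epsilon\pi/2)\ge\epsilon$ when $|u|\le h+1$, and $\cosh u\ge\frac32\cosh h$ otherwise. Either inequality gives (1).

Multiplying (1) by $2e^u$ gives
$$|w+\cosh h|^2-\sinh^2h\ge\delta(|w|+e^{-h})(|w|+e^h).$$
Since $\|X-\cosh h\|_\infty\le\sinh h$, every unit vector $v$ satisfies
$$\|(X+W)v\|\ge\frac{\|(W+\cosh h)v\|^2-\sinh^2h}{\|(W+\cosh h)v\|+\sinh h}\ge\frac{\delta\,\langle v,(|W|+e^{-h})(|W|+e^h)v\rangle}{2\,\|(|W|+e^h)v\|}.$$
Let $v$ lie in the span of the eigenvectors numbered $j,j+1,\dots$, and put $a=|p_j^{1/\alpha}|$. The function $x\mapsto(x+e^{-h})/(x+e^h)$ is increasing, so the right side is at least
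$$\frac\delta2\cdot\frac{a+e^{-h}}{a+e^h}\,\|(|W|+e^h)v\|\ge\frac\delta2(a+e^{-h}).$$
Both claims follow from the min-max principle. $\square$

## III. Averages of qubits with a single pole

For $u,s\in(0,1]$ let $\sigma_s=\operatorname{diag}(1,s)$ and $\rho_{u,s}=|v\rangle\langle v|$, where $v=(\sqrt{2u/3},\sqrt{s/3})$. Then $\rho_{u,s}\le\sigma_s$, and the profile of this pair is
$$\kappa_{u,s}(\alpha)=\Big(\frac{2u+s^{1/\alpha}}3\Big)^\alpha .$$
For $z,q\in\mathbb H$ and $\alpha>0$ define
$$T_{z,q}(\alpha)=\int_0^1\!\!\int_0^1\kappa_{u,s}(\alpha)\,u^{z-1}s^{q-1}\,du\,ds,$$
$$A(\alpha)=\int_0^1\kappa_{1,s}(\alpha)s^{q-1}ds,\qquad B(\alpha)=\int_0^1\kappa_{u,1}(\alpha)u^{z-1}du,\qquad N=A+\alpha B .$$
Since $|s^{1/\alpha}|\le1$ on $\mathbb H$, the functions $A,B,N$ are holomorphic there. On each compact subset of $\mathbb H$ we have $|N|\le C(1/\operatorname{Re}q+1/\operatorname{Re}z)$.

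**Theorem 2.** *(i) We have $T_{z,q}(\alpha)=N(\alpha)/((1+q)\alpha+z)$. If $\zeta=-z/(1+q)$ lies in $\mathbb H$, then*
$$N(\zeta)=\zeta\,3^{-\zeta}\,2^{-z}\,\frac{\Gamma(z)\Gamma(-z-\zeta)}{\Gamma(-\zeta)}.\tag{2}$$
*(ii) If $\operatorname{Re}z=\operatorname{Re}q=2$, then $|N|+|N'|\le C(|z|+|q|)$ on all of $\mathbb H$.*

**Proof:** (i) The kernel satisfies $u\partial_u\kappa+\alpha s\partial_s\kappa=\alpha\kappa$. Multiply by $u^{z-1}s^{q-1}$ and integrate by parts. This gives $(A-zT)+\alpha(B-qT)=\alpha T$, which is the first claim.

The binomial series gives
$$A(\alpha)=\alpha\Big(\frac23\Big)^\alpha\sum_{k\ge0}\binom\alpha k\frac{2^{-k}}{k+q\alpha}.$$
For $\operatorname{Re}\alpha<-\operatorname{Re}z$, split the beta integral $\int_0^\infty(1+2u)^\alpha u^{z-1}du$ at $u=1$ and expand the second part in powers of $1/(2u)$. We obtain
$$\int_0^1(1+2u)^\alpha u^{z-1}du+2^\alpha\sum_{k\ge0}\binom\alpha k\frac{2^{-k}}{k-z-\alpha}=2^{-z}\frac{\Gamma(z)\Gamma(-z-\alpha)}{\Gamma(-\alpha)}.$$
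Both sides are meromorphic in $\alpha$, so the identity holds at $\alpha=\zeta$, where $k-z-\zeta=\zeta(q+k/\zeta)\ne0$. Multiplying by $\zeta3^{-\zeta}$ gives (2).

(ii) Integrating the factor $((1+2u)/3)^\alpha$ by parts shows that $|B|+|B'|\le C|z|/|1+\alpha|$.

For $A$, let $\ell(w)=\log((2+e^{-w})/3)$. On $\operatorname{Re}w\ge0$ we have $|\ell|\le2$ and $|\ell'|\le1$, and $\ell(0)=0$. Write
$$A(\alpha)=\int_0^\infty He^{-qL}dL,\qquad H=e^{\alpha\ell(L/\alpha)}.$$
Then $|H|\le e^L$, so $|A|\le1$. Moreover,
$$\partial_\alpha H=H\,\ell(L/\alpha)-\frac L\alpha\,\partial_LH,\qquad|\partial_LH|\le|H|.$$
This bounds $A'$ by a constant for $|\alpha|\ge1$. For $|\alpha|\le1$, integration by parts turns the contribution of the last term into $\int_0^\infty\frac{H-1}\alpha(1-qL)e^{-qL}dL$. This is $O(|q|)$, because $|H-1|\le C|\alpha|$. $\square$

We can place the pole near any positive real number. Fix a compact interval $J\subset(0,\infty)$ and a sufficiently small $d_0=d_0(J)$. Suppose that $\operatorname{Re}\zeta\in J$ and $0<d:=|\operatorname{Im}\zeta|\le d_0$. For $0<x\le2$ set
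$$\xi=-\frac{(1+x)|\zeta|^2+x\operatorname{Re}\zeta}{\operatorname{Im}\zeta},\qquad z=x+i\xi,\qquad q=-1-\frac z\zeta.\tag{3}$$
Then $\operatorname{Re}z=\operatorname{Re}q=x$ and $|z|+|q|\le C/d$. By Theorem 2,
$$(1+q)T_{z,q}(\alpha)=\frac{N(\zeta)}{\alpha-\zeta}+E_\zeta(\alpha),\qquad E_\zeta(\alpha)=\frac{N(\alpha)-N(\zeta)}{\alpha-\zeta},\tag{4}$$
where $E_\zeta$ is holomorphic on $\mathbb H$.

By Stirling's formula, $|\Gamma(a+ib)|$ is comparable to $|b|^{a-1/2}e^{-\pi|b|/2}$ for bounded $a$ and $|b|\ge1$. Also $|1/\Gamma(-\zeta)|=|\Gamma(1+\zeta)\sin\pi\zeta|/\pi\ge cd$. Hence (2) gives, uniformly in $x$,
$$|N(\zeta)|\ge d^{\,C}e^{-\pi|\xi|}.\tag{5}$$

We next superpose such poles. For a smooth function $g$ define
$$\|g\|_{J,c}=\sup_{n\ge0}\,\sup_{\alpha\in J}\frac{|g^{(n)}(\alpha)|}{c^n(n!)^2}.$$

**Theorem 3.** *For every compact interval $J\subset(0,\infty)$ there are $c_J,C_J>0$ with the following property. Every real smooth $g$ supported in $J$ with $\|g\|_{J,c_J}<\infty$ can be written as*
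$$g(\alpha)=\int_0^1\!\!\int_0^1\kappa_{u,s}(\alpha)\,\phi(u,s)\,us\,du\,ds+\int_0^\infty e^{-\alpha t}\psi(t)\,dt\qquad(\alpha>0),\tag{6}$$
*where $\phi\ge0$, $\psi$ is real, and $\|\phi\|_\infty+\|\psi\|_1\le C_J\|g\|_{J,c_J}$.*

**Proof:** For $f$ holomorphic on $\mathbb H$ let $\|f\|_*=\sup_{\mathbb H}|1+\alpha|(|f|+|f'|)$. If this is finite, $f$ and $f'$ belong to the Hardy space $H^2(\mathbb H)$. By the Paley–Wiener theorem, $f$ is the Laplace transform of a function $\psi$ with $\|\psi\|_2+\|t\psi\|_2\le C\|f\|_*$. The Cauchy–Schwarz inequality then gives $\|\psi\|_1\le C\|f\|_*$.

Take $x=2$ in (3), so that $|u^{z-1}s^{q-1}|=us$. Theorem 2(ii) implies $\|E_\zeta\|_*\le C/d$: the bound is direct for $|\alpha-\zeta|\ge\operatorname{Re}\zeta/2$, and follows from the maximum principle inside that disc. By (4) and (5) there is $K=K(J)$ such that
$$\frac1{\alpha-\zeta}=\iint\kappa_{u,s}(\alpha)\,\phi_\zeta(u,s)\,us\,du\,ds+f_\zeta(\alpha),\qquad\|\phi_\zeta\|_\infty+\|f_\zeta\|_*\le e^{K/|\operatorname{Im}\zeta|}.\tag{7}$$
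Here $\phi_\zeta=(1+q)u^{z-2}s^{q-2}/N(\zeta)$ and $f_\zeta=-E_\zeta/N(\zeta)$ are pointwise continuous in $\zeta$.

Fix $c=c_J=1/(8K)$ and assume $\|g\|_{J,c}=1$. We use an almost holomorphic extension in the sense of Dyn'kin [12]. Let $\eta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
$$\tilde g(a+ib)=\eta(2b/d_0)\sum_{n\ge0}g^{(n)}(a)\frac{(ib)^n}{n!}\,\eta\big(4c(n+1)b\big).$$
On the support of the $n$-th term we have $c(n+1)|b|\le1/2$. That term and its first derivatives are therefore $O((n+1)^22^{-n})$. So $\tilde g$ is a $C^1$ extension of $g$, supported in $J+i[-d_0,d_0]$.

When $\bar\partial=\frac12(\partial_a+i\partial_b)$ is applied for $|b|<d_0/2$, the sum telescopes, and only indices with $4c(n+2)|b|\ge1$ remain. Hence
$$|\bar\partial\tilde g(a+ib)|\le Ce^{-1/(8c|b|)}=Ce^{-K/|b|}.$$
After enlarging $C$, this also holds for $|b|\geq d_0/2$.

The Cauchy–Pompeiu formula reads $g(\alpha)=\frac1\pi\int\frac{\bar\partial\tilde g(\zeta)}{\alpha-\zeta}\,d^2\zeta$. Insert (7), exchange the integrals, apply the first paragraph to the integral of the $f_\zeta$, and take real parts. This gives (6) with a real $\phi$ and the required bound.

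Finally, $T_{2,2}=N/(3\alpha+2)$ has finite $\|\cdot\|_*$ norm, by Theorem 2. We may thus add $\|\phi\|_\infty T_{2,2}$ to the first term of (6) and subtract it from the second. This makes $\phi$ non-negative. $\square$

## IV. Statements and proofs of the main results

**Theorem 4.** (Analyticity in a sector) *Let $(\rho,\sigma)$ be a pair with $e^{-h}\sigma\le\rho\le e^h\sigma$, where $h>0$. Its profile extends holomorphically to the sector $|\operatorname{Im}\alpha|<\frac\pi{2h}\operatorname{Re}\alpha$, where*
$$|Q(\alpha)|\le\exp\Big(\pi|\operatorname{Im}\alpha|+\frac{h|\alpha|^2}{\operatorname{Re}\alpha}\Big)\operatorname{tr}\sigma .$$

**Proof:** Apply Theorem 1(i) with $P=r\sigma^{-1}$. It shows that the invertible matrix $X\sigma^{1/\alpha}$ has no eigenvalue on the spiral $\{-r^{1/\alpha}:r>0\}$.

Every $\lambda\ne0$ off this spiral is uniquely $r^{1/\alpha}e^{i\varphi}$ with $r>0$ and $|\varphi|<\pi$. Put $\log\lambda=\alpha^{-1}\log r+i\varphi$. This branch of the logarithm is continuous in $(\alpha,\lambda)$, so it is locally independent of $\alpha$ and holomorphic in $\lambda$. Define
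$$Q(\alpha)=\sum_je^{\alpha\log\lambda_j},$$
where $\lambda_j$ are the eigenvalues of $X\sigma^{1/\alpha}$ with multiplicity. By the holomorphic functional calculus this function is holomorphic, and for real $\alpha$ it is the profile.

Let $p=1/\operatorname{Re}(1/\alpha)=|\alpha|^2/\operatorname{Re}\alpha$. Then $r=|\lambda|^p$, so $|e^{\alpha\log\lambda}|\le|\lambda|^pe^{\pi|\operatorname{Im}\alpha|}$. Weyl's inequality gives
$$\sum_j|\lambda_j|^p\le\|X\sigma^{1/\alpha}\|_p^p\le e^{hp}\operatorname{tr}\sigma .\qquad\square$$

To treat a general pair we approximate it by pairs of this kind. The splitting used below is the standard one that compares the complex and real interpolation methods [13]. We apply it to a one-sided version of the holomorphic family in [4].

**Theorem 5.** (Smoothness) *Let $\beta\ge1$ and let $J\subset(0,\beta)$ be a compact interval. There is $C=C(J,\beta)$ such that, for every pair and every $n\ge0$,*
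$$\sup_J|Q^{(n)}|\le C^{n+1}(n!)^2\big(\operatorname{tr}\sigma+Q(\beta)\big).\tag{8}$$

**Proof:** We may assume $\operatorname{tr}\sigma=1$ and $\rho\ne0$. Choose $0<a<b<\beta$ with $b\ge1/2$ and $J\subset(a,b)$.

For a rectangular matrix $Z$ put $[Z]_\alpha=\|Z\sigma^{1/(2\alpha)}\|_{2\alpha}$. Then $[Z]_\alpha^{2\alpha}=\|Z^\dagger Z\|_{\alpha,\sigma}^\alpha$. By Hölder's inequality $[Z]_\alpha$ is increasing in $\alpha$, and $[\,\cdot\,]_b$ is a norm.

Let $K=Q(\beta)^{1/\beta}$ and write $\sigma^{1/(2\beta)}X\sigma^{1/(2\beta)}=K\tau^{1/\beta}$, with $\tau$ a density matrix. Set $Y(z)=\tau^{z/2}\sigma^{-z/2}$, taking powers of $\tau$ on its support, and let $Y=Y(1/\beta)$. For real $t$ we have
$$X=KY^\dagger Y,\qquad[Y]_\beta=1,\qquad\|Y(it)\|_\infty\le1,\qquad[Y(1/b+it)]_b=1 .$$
For each integer $L\ge1$, Cauchy's formula gives
$$Y=\frac1{2\pi i}\Big(\int_{\operatorname{Re}z=1/b}-\int_{\operatorname{Re}z=0}\Big)Y(z)\,\frac{e^{(z-1/\beta)^2-L(z-1/\beta)}}{z-1/\beta}\,dz .$$
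Let $Y_L$ be the contribution of the line $\operatorname{Re}z=0$. Then $\|Y_L\|_\infty\le Ce^L$ and $[Y-Y_L]_b\le Ce^{-cL}$. Define
$$Z=\begin{pmatrix}Y\\0\end{pmatrix},\qquad Z_L=\begin{pmatrix}Y_L\\e^{-L}I\end{pmatrix},\qquad f_L(\alpha)=[Z_L]_\alpha^{2\alpha},\qquad f_0=0 .$$
For $\alpha\in[a,b]$ we have $[Z]_\alpha\le1$ and $[Z-Z_L]_\alpha\le Ce^{-cL}$. Use the triangle inequality when $2\alpha\ge1$, and the subadditivity of $\|\cdot\|_{2\alpha}^{2\alpha}$ when $2\alpha<1$. This gives
$$|f_L(\alpha)-K^{-\alpha}Q(\alpha)|\le Ce^{-cL}\qquad(a\le\alpha\le b).$$

Since $e^{-CL}I\le Z_L^\dagger Z_L\le e^{CL}I$, Theorem 4 applies to $f_L$. Fix $\alpha_0\in J$. The difference $f_L-f_{L-1}$ is holomorphic and bounded by $e^{CL}$ on a disc of radius $c_1/L$ about $\alpha_0$. On the real diameter of that disc it is bounded by $Ce^{-cL}$.

Apply the two-constants theorem in each half-disc. The harmonic measure of the circular arc tends to zero as one approaches the center. So there is $c_2>0$, independent of $L$, such that $|f_L-f_{L-1}|\le Ce^{-cL/2}$ on the disc of radius $c_2/L$.

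On this disc $|K^\alpha|\le1+Q(\beta)$. Apply Cauchy's estimates to each term of $Q=\sum_LK^\alpha(f_L-f_{L-1})$. The differentiated series converge uniformly on $J$, and
$$|Q^{(n)}(\alpha_0)|\le C(1+Q(\beta))\,n!\sum_{L\ge1}\Big(\frac L{c_2}\Big)^ne^{-cL/2}\le C^{n+1}(n!)^2(1+Q(\beta)).\qquad\square$$

**Corollary 6.** *Let $\rho,\sigma$ be normal states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ on a $\sigma$-finite, approximately finite-dimensional von Neumann algebra, for example $B(\ell^2)$. If $Q(\beta)<\infty$ for some $\beta\ge1$, then $Q$ is infinitely differentiable on $(1/2,\beta)$, and (8) holds for compact $J\subset(1/2,\beta)$. If $e^{-h}\sigma\le\rho\le e^h\sigma$ for some $h$, then $Q$ is real analytic on $(1/2,\infty)$.*

**Proof:** Restrict the states to an increasing generating net of finite-dimensional subalgebras. By [14, Theorem 3.1], the divergences of the restrictions increase to $D_\alpha(\rho\|\sigma)$ for every $\alpha\ge1/2$, $\alpha\ne1$. Their profiles thus converge pointwise to $Q$ and are at most $Q(\beta)$ at $\beta$. Now combine Theorem 5 with the Arzelà–Ascoli theorem, and Theorem 4 with Montel's theorem. $\square$

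**Theorem 7.** (Growth of derivatives) *Fix $M>1$ and $\alpha_0>0$. Let $S_n$ be the supremum of $|Q_{\rho,\sigma}^{(n)}(\alpha_0)|$ over density matrices of all dimensions with $\rho\le M\sigma$. Then*
$$\lim_{n\to\infty}\Big(\frac{S_n}{(n!)^2}\Big)^{1/n}=\frac1{\pi\alpha_0^2}.$$
*The limit is the same if only dimension three is allowed.*

**Proof:** *Upper bound.* We may assume that $X$ is positive definite. Indeed, the profiles of $((1-t)\rho+t\sigma,\sigma)$ converge to $Q$ as $t\to0$, and by Theorem 5 so do their derivatives.

Fix $0<\epsilon\le1/5$ and an integer $k>3\alpha_0$. Constants may now depend on $\epsilon,k,M,\alpha_0$. Let $Q_t(\alpha)=\|X+tI\|_{\alpha,\sigma}^\alpha$ and $F_t=\partial_t^kQ_t$. Writing a $k$-th finite difference as an integral, we have
$$\sum_{j=0}^k(-1)^j\binom kjQ_j=(-1)^k\int_0^kb(t)F_t\,dt.\tag{9}$$
Here $b$ is the density of a sum of $k$ independent uniform variables on $[0,1]$, so $0\le b(t)\le t^{k-1}$. The term $j=0$ is $Q$. By Theorem 4, the other terms on the left have $n$-th derivative at most $C^{n+1}n!$ at $\alpha_0$. It remains to estimate $F_t$.

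For $0<\theta<1$ we have $y^\theta=\frac{\theta\sin\pi\theta}\pi\int_0^\infty\log(1+y/\lambda)\lambda^{\theta-1}d\lambda$. Apply this to $G_t=\sigma^{1/(2\alpha)}(X+t)\sigma^{1/(2\alpha)}$ with $\alpha$ real, and differentiate the resulting log-determinant:
$$\partial_t^k\operatorname{tr}G_t^\theta=(-1)^{k-1}(k-1)!\,\frac{\theta\sin\pi\theta}\pi\int_0^\infty\operatorname{tr}\big(X+t+\lambda\sigma^{-1/\alpha}\big)^{-k}\lambda^{\theta-1}d\lambda .$$
Both sides are holomorphic for $0<\operatorname{Re}\theta<k$, so we may take $\theta=\alpha<k$.

For $0<t\le k$ define $m$ and $h$ by $me^{-h}=t$ and $me^h=M+t$. Then $e^{-h}I\le(X+t)/m\le e^hI$. Substituting $\lambda=mr^{1/\alpha}$ gives
$$F_t(\alpha)=(-1)^{k-1}(k-1)!\,\frac{\sin\pi\alpha}\pi\,m^{\alpha-k}\int_0^\infty\operatorname{tr}\Big(\frac{X+t}m+(r\sigma^{-1})^{1/\alpha}\Big)^{-k}dr.\tag{10}$$

Now let $\alpha$ be complex with
$$|\alpha-\alpha_0|\le d_t:=\frac{(1-\epsilon)\pi\alpha_0}{2h+7}.$$
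Then $|\operatorname{Im}\alpha|/\operatorname{Re}\alpha\le d_t/(\alpha_0-d_t)\le(1-\epsilon)\pi/(2h+2)$, so Theorem 1(ii) applies. Since $d_t<\alpha_0/2$, the number $p=|\alpha|^2/\operatorname{Re}\alpha$ satisfies $\operatorname{Re}\alpha\le p\le3\alpha_0/2<k/2$. If $\sigma_j$ are the eigenvalues of $\sigma$, the integral in (10) is bounded in modulus by
$$C\sum_j\int_0^\infty\big(e^{-h}+(r/\sigma_j)^{1/p}\big)^{-k}dr\le Ce^{h(k-p)}\le Ce^{h(k-\operatorname{Re}\alpha)}.$$
Thus (10) extends $F_t$ holomorphically to this disc. There $|F_t|\le Ct^{\operatorname{Re}\alpha-k}\le Ct^{\alpha_0-k}$, because $d_t|\log t|$ is bounded.

With $K=e^7(M+k)$ we have $2h+7\le\log(K/t)$. Cauchy's estimates give
$$\int_0^kb(t)|F_t^{(n)}(\alpha_0)|\,dt\le\frac{C\,n!}{((1-\epsilon)\pi\alpha_0)^n}\int_0^Kt^{\alpha_0-1}\log^n\frac Kt\,dt\le\frac{C\,(n!)^2}{((1-\epsilon)\pi\alpha_0^2)^n}.$$
Insert this in (9), take $n$-th roots, and let $n\to\infty$ and then $\epsilon\to0$.

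*Lower bound.* Let $s_n=\sup_{u,s}|\kappa_{u,s}^{(n)}(\alpha_0)|$. For large $n$ take $x=1/n$ and $\zeta=\alpha_0+i\pi\alpha_0^2/n$ in (3). Then $|\xi|=n/\pi+O(1)$, and (5) gives $|N(\zeta)|\ge n^{-C}e^{-n}$.

Theorem 5 allows differentiation under the integral sign, so $|T_{z,q}^{(n)}(\alpha_0)|\le n^2s_n$. Also $|1+q|\le Cn$, and $|E_\zeta|\le Cn$ on the circle $|\alpha-\alpha_0|=\alpha_0/2$. Differentiating (4) $n$ times at $\alpha_0$ therefore yields
$$Cn^3s_n\ge n^{-C}\,n!\Big(\frac n{e\pi\alpha_0^2}\Big)^n-Cn\cdot n!\Big(\frac2{\alpha_0}\Big)^n .$$
By Stirling's formula, $\liminf(s_n/(n!)^2)^{1/n}\ge1/(\pi\alpha_0^2)$.

Finally, multiply $(\rho_{u,s},\sigma_s)$ by $w=(1-1/M)/2$, and append the one-dimensional pair that makes both traces one. The appended pair has ratio in $[1,M]$, so the resulting three-dimensional states satisfy $\rho\le M\sigma$. Hence $S_n\ge ws_n-M^{\alpha_0}(\log M)^n$. $\square$

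We turn to unique continuation. A *c-q pair* is a measurable family of pairs $(\rho_x,\sigma_x)$ of dimension at most two over a measure space, with integrable traces. It describes a qubit together with a classical register, which may be continuous. Its traces and its profile are the integrals of those of its members. It is *classical* if all members are one-dimensional.

**Theorem 8.** (Local changes of a profile) *Let $J\subset(0,\infty)$ be a compact interval and let $c_J$ be as in Theorem 3. Let $g$ be real, smooth and supported in $J$, with $g(1)=0$ and $\|g\|_{J,c_J}<\infty$. For every $\epsilon>0$ there are $\delta>0$, a normalized c-q pair $(\rho,\sigma)$ and a normalized classical pair $(\hat\rho,\hat\sigma)$ such that $\rho\le(1+\epsilon)\sigma$, $\hat\rho\le(1+\epsilon)\hat\sigma$, and*
$$Q_{\rho,\sigma}(\alpha)=Q_{\hat\rho,\hat\sigma}(\alpha)+\delta g(\alpha)\qquad\text{for all }\alpha>0 .$$

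**Proof:** In (6), split $\psi=\psi_+-\psi_-$ into its positive and negative parts. The function $e^{-\alpha t}$ is the profile of the one-dimensional pair $(e^{-t},1)$. So $\phi$ and $\psi_+$ define a c-q pair, and $\psi_-$ defines a classical pair. In both, the first element is at most the second, and the two profiles differ by $g$.

It remains to normalize. Since $g(1)=0$, the first elements have the same trace $a$. Appending a one-dimensional pair $(0,t)$ does not change a profile, so we can arrange that the second elements have the same trace $b$. Multiply both pairs by $\delta$ and append $(1-\delta a,1-\delta b)$ to each. For small $\delta$ this last pair has ratio at most $1+\epsilon$, and its profile cancels in the difference. $\square$

The register can be made discrete if we give up the bound on the ratio and the orders below $1/2$. We can then also drop the compact support of $g$.

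Let $\mathcal G$ be the space of real smooth functions on $(0,\infty)$ for which all the seminorms $\|f\|_{(m)}=\|f\|_{[1/m,m],1/m}$, $m\geq2$, are finite. It is an algebra, since $\|fg\|_{J,c}\le\|f\|_{J,c/2}\|g\|_{J,c/2}$. It contains all real analytic functions. It also contains the usual cutoff functions built from $e^{-1/t^2}$, whose $n$-th derivatives are $O(C^n(n!)^{3/2})$.

**Theorem 9.** (Density operators) *Let $g\in\mathcal G$ with $g(1)=0$. There are $\delta>0$ and density operators $\rho,\sigma,\hat\rho,\hat\sigma$ on $\ell^2$ such that both profiles are finite at all orders and*
$$Q_{\rho,\sigma}(\alpha)=Q_{\hat\rho,\hat\sigma}(\alpha)+\delta g(\alpha)\qquad\text{for all }\alpha\ge1/2 .$$

**Proof:** Call the functions $\kappa_{u,s}$ and $e^{-\alpha t}$, $t\geq0$, *elementary*. Let $f\in\mathcal G$ be supported in $J$, and let $R\ge1$. We claim that
$$f=R^\alpha\sum_iw_ik_i+e,\qquad\sum_i|w_i|\le C_J\|R^{-\alpha}f\|_{J,c_J},\tag{11}$$
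where the $k_i$ are elementary, the $w_i$ are real, and $e\in\mathcal G$. Moreover, any one prescribed seminorm $\|e\|_{(m_0)}$ can be made arbitrarily small.

By Theorem 3, $R^{-\alpha}f$ is an integral of elementary functions against a signed measure whose total variation obeys the bound in (11). Partition the parameter space $(0,1]^2\sqcup[0,\infty)$ into relatively compact Borel sets $P_m$, $m\ge m_0$. For parameters in a compact set, the functions $R^\alpha k$ extend holomorphically to a common neighborhood of any compact interval, continuously in the parameters. We can therefore cut $P_m$ into finitely many cells, on each of which these functions differ by at most $\eta$ in $\|\cdot\|_{(m)}$.

Move the mass of each cell to one of its points. The resulting error $e$ has $\|e\|_{(m_0)}$ at most $\eta$ times the total variation. For any other seminorm, the same estimate covers all but finitely many $P_m$, and these contribute a finite amount. So $e\in\mathcal G$, and the claim holds.

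Choose cutoffs $\chi,\chi_1,\chi_2,\dots\in\mathcal G$ as follows: $\chi=0$ on $(0,1/4]$ and $\chi=1$ on $[1/2,\infty)$, while $\chi_j=1$ on $(0,j+1]$ and $\chi_j=0$ on $[j+2,\infty)$. Starting from $g_0=g$, we construct decompositions
$$\chi\chi_jg_{j-1}=F_j+e_j,\qquad\text{and set}\qquad g_j=(1-\chi_j)g_{j-1}+e_j .$$
Here $F_j$ consists of at most two series as in (11), and $e_j$ is the sum of their errors. We take $e_j$ so small that $|e_j|\le2^{-j}$ on $[1/2,j+1]$, and that (11) for $\chi\chi_{j+1}e_j$, with $R=1$ and $J=[1/4,j+3]$, has $\sum|w_i|\le2^{-j}$. Both requirements follow from the smallness of a single seminorm.

For $j=1$ we use (11) with $R=1$. To pass from $j$ to $j+1$, write
$$\chi\chi_{j+1}g_j=v_j+\chi\chi_{j+1}e_j,\qquad v_j=\chi_{j+1}(1-\chi_j)g_{j-1}.$$
Expand the second term with $R=1$. The function $v_j$ is supported in $J=[j+1,j+3]$, so Cauchy's estimates for $R^{-\alpha}$ give $\|R^{-\alpha}v_j\|_{J,c_J}=O(R^{-j-1/2})$ as $R\to\infty$. Expand $v_j$ with $R$ so large that $R^j\sum|w_i|\le2^{-j}$.

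On $[1/2,\infty)$ we have $g_j=g-F_1-\dots-F_j$, and on $[1/2,j+1]$ we have $g_j=e_j$. Collecting all terms, we obtain
$$g=\sum_iw_iR_i^\alpha k_i\ \text{ on }[1/2,\infty),\qquad\sum_i|w_i|R_i^m<\infty\ \text{ for every }m .$$
Each $|w_i|R_i^\alpha k_i$ is at most $|w_i|R_i^\alpha$, and it is the profile of a pair of dimension at most two with $\operatorname{tr}\sigma\le2|w_i|$. Take one direct sum over the positive $w_i$ and another over the negative $w_i$. Then normalize as in Theorem 8. $\square$

In particular, the exponent 2 in (8) cannot be lowered even for a single pair of density operators. The function $g(\alpha)=\sum_{k\geq1}e^{-k2^{k/2}}\sin(2^k\pi\alpha)$ belongs to $\mathcal G$. For odd $n$, all terms of $g^{(n)}(2)$ have the same sign. The term with $2^{k/2}\approx n/\log n$ gives $|g^{(n)}(2)|\ge c^n(n/\log n)^{2n}$ for large odd $n$. So one of the two profiles in Theorem 9 satisfies no bound $C^{n+1}(n!)^s$ with $s<2$.

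## V. Integer orders do not determine relative entropy

**Theorem 10.** *Let $0<\epsilon<1/2$. There are a normalized c-q pair with $\rho\le(1+\epsilon)\sigma$ and a normalized classical pair with $\hat\rho\le(1+\epsilon)\hat\sigma$ such that*
$$D_\alpha(\rho\|\sigma)=D_\alpha(\hat\rho\|\hat\sigma)\ \text{ for all }\alpha>0\text{ with }|\alpha-1|\ge\epsilon,\qquad D(\rho\|\sigma)>D(\hat\rho\|\hat\sigma).$$
*There are also two pairs of density operators on $\ell^2$ with different relative entropies, whose divergences are finite and equal at every finite $\alpha\ge1/2$ with $|\alpha-1|\ge\epsilon$.*

**Proof:** Let $\chi\in\mathcal G$ be supported in $[1-\epsilon,1+\epsilon]$ with $\chi(1)=1$. Apply Theorems 8 and 9 to $g(\alpha)=(\alpha-1)\chi(\alpha)$. All divergences of finite order are finite, so the relative entropy equals $\lim_{\alpha\to1}D_\alpha=Q'(1)$ [7, 8]. The relative entropies therefore differ by $\delta g'(1)=\delta>0$. $\square$

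Thus no rule for continuing from integer orders gives the correct relative entropy for all states with finite max-relative entropy. The replica trick needs information about the states beyond these values.

The obstruction is also visible in finite dimensions.

**Corollary 11.** *For every $0<\epsilon<1/2$ there is $\delta>0$ with the following property. Let $\alpha_1,\dots,\alpha_m>0$ be any number of orders with $|\alpha_j-1|\ge\epsilon$. There are density matrices $\rho\le(1+\epsilon)\sigma$ and commuting density matrices $\hat\rho\le(1+\epsilon)\hat\sigma$, of dimension at most $2m+6$, such that*
$$D_{\alpha_j}(\rho\|\sigma)=D_{\alpha_j}(\hat\rho\|\hat\sigma)\quad(1\le j\le m),\qquad D(\rho\|\sigma)=D(\hat\rho\|\hat\sigma)+\delta .$$

**Proof:** Start from the c-q pair and the classical pair of Theorem 10, and let $\delta$ be their gap in relative entropy. For each of them, the vector
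$$\big(\operatorname{tr}\sigma,\ Q(1),\ Q'(1),\ Q(\alpha_1),\dots,Q(\alpha_m)\big)$$
is the integral of the corresponding vectors of its members. Theorem 5 justifies this for $Q'(1)$. The integral of an integrable map into $\mathbb R^{m+3}$ is a non-negative combination of at most $m+3$ of its values [15]. Take the direct sum of those members with those weights. $\square$

The gap $\delta$ does not depend on $m$. This would be impossible if both pairs commuted and the orders were $2,\dots,m+1$. The gap would then be at most twice the error of best uniform approximation of $t\log t$ on $[0,1+\epsilon]$ by polynomials of degree $m+1$, and this error tends to zero.
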